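# Optimal Rates for the Utility Function in First-Price Auctions with Risk-Averse Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the bidders' utility function $U$ can be estimated from the bids of $L$ first-price auctions with independent private values, exogenous participation, and no covariates. The value density has $S$ derivatives and is bounded away from zero, and $U/U'$ has $S+1$ derivatives and slope at most $1/\gamma$. Over a sufficiently large bounded class of such structures, the minimax rate in the uniform norm is $L^{-\min\{(S+1)/(2S+3),\,(S+\gamma)/(2S+1)\}}$ for every finite set of two or more auction sizes. For the utility of a given gain, I also find the local minimax rate at every interior structure, and one estimator that attains all these rates. With three or more auction sizes, the local rate is $L^{-1/2}$ on an open and dense set of interior structures. With two sizes, it is $\sqrt{\log L/L}$ on a nonempty open set, and infinitely many slower rates occur.

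**JEL Classification:** C14, D44.

**Keywords:** First-price auction, risk aversion, minimax lower bound, modulus of continuity, irregular estimation.

## 1 Introduction

Revenue comparisons and reserve prices in first-price auctions depend on the bidders' attitude toward risk. Guerre, Perrigne, and Vuong (2009) showed that exogenous variation in the number of bidders identifies the utility function $U$ without a parametric form. How accurately it can be recovered from a sample is a separate question.

The closest work is Zincenko (2018), who constructed a uniformly consistent estimator with a convergence rate. Without covariates, and when the value density has $S$ derivatives, his Proposition 1 gives an error of order $L^{-S/(2S+3)}\log L$. He indicates an improvement to $(\log L/L)^{(S+1)/(2S+3)}\log L$ and leaves the optimal rate as an open problem. There seems to be much room for progress. His bound for $U$ is inherited from a bound for $\lambda=U/U'$, and passing from $\lambda$ to $U$ involves an integration, which usually averages errors out.

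I obtain two sets of results for the model without covariates, over a sufficiently large bounded smoothness class in which $\lambda'\le1/\gamma$. Under constant relative risk aversion (CRRA), this restriction allows coefficients up to $1-\gamma$. The first result is the minimax rate for $U$ in the uniform norm,

$$
L^{-\frac{S+1}{2S+3}}+L^{-\frac{S+\gamma}{2S+1}}.
$$

In the worst case, integration removes the logarithms from Zincenko's improved rate and nothing else, however many auction sizes are observed. When $\gamma<1/(2S+3)$, even his improved exponent cannot be attained uniformly.

The second set of results explains where the difficulty lies. For a fixed gain $y$, I characterize the local minimax rate for $U(y)$ at every interior structure and construct one estimator that attains it everywhere. Identification ties preferences at the markup of a small auction to preferences at the markup of a larger one. Where the latter markup is stationary, a whole range of gains is tied to almost a single point, and the error made at that point does not average out. Under the conditions of Theorem 2, the rates are as follows.

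| Markups in the larger auctions | Local minimax rate |
|---|---|
| No common critical point (generic with three or more sizes) | $L^{-1/2}$ |
| Two sizes, one nondegenerate critical point (an open set) | $\sqrt{\log L/L}$ |
| Two sizes, one critical point of order $r>2$ | $L^{-(S+1+1/r)/(2S+3)}$ |
| An example with flat markups, for any set of sizes | $L^{-(S+1)/(2S+3)}$ |

Zincenko (2018, Section 3.3) pointed out that nonmonotone markups obstruct the analysis of a recursive estimator. The table shows that critical points of the markups can limit every estimator.

Several papers study rates in related models. Guerre, Perrigne, and Vuong (2000) found the optimal rate for the value density under risk neutrality. Campo, Guerre, Perrigne, and Vuong (2011) obtained the exponent $(S+1)/(2S+3)$ for a parametric utility function identified by a restriction on a conditional quantile of values. Their source of identification is different: under exogenous participation, a CRRA coefficient can be estimated at the parametric rate (Gimenes and Guerre, 2022). Kim (2015) proposed a fixed-point estimator of $U$ and studied it by simulation. I know of no published lower bound for the nonparametric utility function under exogenous participation.

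The statistical ideas also have antecedents. The link between rates, moduli of continuity, and linear estimators is due to Donoho and Liu (1991) and Donoho (1994). Cai and Low (2015) use a local modulus as a benchmark at each parameter value. One-step correction with sample splitting is classical (Bickel, 1982), and bid spacings are used by Andreyanov and Franguridi (2024). Khan and Tamer (2010) study slow rates caused by weights that are not square integrable, which is what a critical point produces here.

Section 2 presents the model. Section 3 derives the local rates and Section 4 the uniform rate. Section 5 concludes, and the appendices contain the proofs.

## 2 Auction Model and Data Generating Process

### 2.1 First-Price Auction Model

There are $J\ge2$ auction sizes $2\le i_1<\dots<i_J$, and I write $m_j=i_j-1$. The reserve price does not bind. Private values are independent, with a quantile function $v$ that does not depend on the size of the auction. Bidders share an increasing concave utility function with $U(0)=0$. Let $\lambda=U/U'$ and $\phi=\lambda^{-1}$. I choose the monetary unit so that the gains of interest form the interval $[0,1]$, and I normalize $U(1)=1$. Then

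$$
U(y)=\exp\Big(-\int_y^1\frac{dt}{\lambda(t)}\Big).\tag{1}
$$

A *structure* is a pair $\theta=(\phi,v)$. In the symmetric equilibrium with $i_j$ bidders, the bid quantile function $b_j$ solves

$$
\alpha b_j'(\alpha)=m_j\lambda\big(v(\alpha)-b_j(\alpha)\big),\qquad b_j(0)=v(0).\tag{2}
$$

Define the quantile density $q_j=b_j'$, the gain $y_j=v-b_j$, and the markup $R_j=\alpha q_j/m_j=\lambda(y_j)$. Let $\bar R=\max R_1$. A critical point of $R_j$ is a quantile at which the bidding function has slope one. Equation (2) is equivalent to the compatibility conditions

$$
v=b_j+\phi(R_j),\qquad j=1,\dots,J.\tag{3}
$$

### 2.2 Data Generating Process

Fix an integer $S\ge1$ and put $s=S+1$. Write $\|f\|_s=\max_{1\le k\le s}\|f^{(k)}\|_\infty$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$ or to a finite product of copies of this space.

**Definition 1.** *Given $\gamma\in(0,1)$ and $M>1$, let $\Theta$ be the set of structures such that*

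1. *$\phi\in C^s[0,\infty)$, $\phi(0)=0$, $\|\phi\|_s\le M$, and $\gamma\le\phi'\le1$;*
2. *$v\in C^s[0,1]$, $v(0)=0$, $\|v\|_s\le M$, and $v'\ge1/M$;*
3. *$\max y_1\ge1+1/M$.*

*A structure is interior if all these inequalities hold with uniform slack. The topology is that of the norm $\|\phi\|_s+\|v\|_s$.*

These are the smoothness conditions of Guerre et al. (2009) and Zincenko (2018), with uniform bounds. Concavity of $U$ is the inequality $\phi'\le1$. Condition 3 places $[0,1]$ inside the identified range, so that $1\le\lambda(1)<\bar R$. Setting $v(0)=0$ is harmless, because the estimators below use only differences between bids. Under conditions 1 and 2, Theorem 1 of Guerre et al. (2009) gives a unique symmetric equilibrium, with $b_j\in C^s[0,1]$ and $y_j>0$ on $(0,1]$.

**Assumption 1.** *The sample consists of the sizes and all the bids of $L$ independent auctions generated by some $\theta\in\Theta$. Each size $i_j$ has a fixed positive probability.*

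This assumption is maintained throughout. Positive constants $c,C$ may depend on $S$, $\gamma$, $M$, the distribution of sizes, and any fixed gain $y$. They do not depend on $\theta$, except in lower bounds and in Theorem 2.

**Definition 2.** *Given a loss and sets $\Theta_L\subseteq\Theta$, a sequence $\rho_L$ is the minimax rate over $\Theta_L$ if two conditions hold. Some estimator has loss $O_P(\rho_L)$ uniformly over $\Theta_L$. For some $c>0$ and all large $L$, every estimator has loss at least $c\rho_L$ with probability at least $1/4$ under some element of $\Theta_L$.*

The first lemma gives uniform versions of regularity properties of the kind established by Guerre et al. (2009) and Zincenko (2018, Lemma 1).

**Lemma 1.** *The following statements hold on $\Theta$.*

1. *$c\le q_j\le C$, $\|b_j\|_s\le C$, and $\|R_j\|_s\le C$.*
2. *There is a constant $\kappa<1$ such that $R_j\le\kappa R_1$ for all $j\ge2$.*
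3. *The map $\theta\mapsto R_j$ is continuous into $C^1[0,1]$, and into $C^2[a,1]$ for each $a>0$.*

*Proof.* See Appendix A.1. □

## 3 Local Minimax Rates

### 3.1 A Modulus for the Compatibility Conditions

Let $\mathcal X=\{p\in C^s[0,\infty):p(0)=0,\ \|p\|_s<\infty\}$ be the space of perturbations of $\phi$. For $p\in\mathcal X$ and $y\in(0,1]$, define

$$
(A_\theta p)_j(\alpha)=\frac{p(R_1(\alpha))-p(R_j(\alpha))}{\alpha}\quad(j=2,\dots,J),\qquad
\ell_{\theta,y}(p)=\int_{\lambda(y)}^{\lambda(1)}\frac{p(u)}{u^2}\,du .
$$

The operator $A_\theta$ measures how far $\phi+p$ is from satisfying (3). The functional $-\ell_{\theta,y}$ is the derivative of $\log U(y)$. For $y<1$, the local modulus is

$$
\omega_{\theta,y}(\varepsilon)=\sup\{\ell_{\theta,y}(p):\ \|p\|_s\le1,\ \|A_\theta p\|\le\varepsilon\}.
$$

Rescaling $p$ gives the first inequality below, and taking $p$ linear gives the second:

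$$
\omega_{\theta,y}(a\varepsilon)\le a\,\omega_{\theta,y}(\varepsilon)\quad(a\ge1),\qquad \omega_{\theta,y}(\varepsilon)\ge c\varepsilon\quad(\varepsilon\le1).\tag{4}
$$

The next lemma takes the place of Lemma 2 of Zincenko (2018). The division by $\alpha$ in $A_\theta$ reflects the greater precision of small markups, and it eliminates his logarithmic loss. Put

$$
\Delta_\varepsilon(u)=\min\big\{(\varepsilon u)^{\frac{2s}{2s+1}},\ \varepsilon^{\frac{2s-2}{2s-1}}u\big\}.
$$

**Lemma 2.** *There are $\alpha_*,u_*\in(0,1)$ such that the following hold for all $\theta\in\Theta$ and $p\in\mathcal X$.*

1. *If $\|p\|_s\le1$ and $\|A_\theta p\|\le\varepsilon\le1$, then $|p(u)|\le C\Delta_\varepsilon(u)$ on $[0,\bar R]$.*
2. *Every $R_j'$ is positive on $[0,\alpha_*]$, and $\int_0^{u_*}[p(u)/u]^2du\le C\|A_\theta p\|^2$.*

*Proof.* See Appendix A.2. □

To compare two structures, let $q=(q_1,\dots,q_J)$ and $d(\theta,\tilde\theta)=\|\tilde q-q\|$. For $f=(f_1,\dots,f_J)$ and $j\ge2$, define

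$$
(H_\theta f)_j(\alpha)=\frac1\alpha\int_0^\alpha(f_j-f_1)+\frac{\phi'(R_j(\alpha))}{m_j}f_j(\alpha)-\frac{\phi'(R_1(\alpha))}{m_1}f_1(\alpha).
$$

Hardy's inequality, $\|\alpha^{-1}\int_0^\alpha f\|\le2\|f\|$, shows that $\|H_\theta f\|\le C\|f\|$.

**Lemma 3.** *Let $\theta,\tilde\theta\in\Theta$ satisfy $d(\theta,\tilde\theta)\le\delta\le1$, and put $p=\tilde\phi-\phi$.*

1. *$\|A_\theta p-H_\theta(\tilde q-q)\|\le C\delta^{7/5}$.*
2. *$\sup_{0<y\le1}|\log\tilde U(y)-\log U(y)+\ell_{\theta,y}(p)|\le C\delta^{4/3}$.*
3. *If $y\in(0,1)$ is fixed and $\delta=\varepsilon^{3/4}$, then $\omega_{\tilde\theta,y}(\varepsilon)\asymp\omega_{\theta,y}(\varepsilon)$.*

*Proof.* See Appendix A.3. □

### 3.2 The Estimator: Definition and Optimality

The weights of the estimator come from a standard duality.

**Lemma 4.** *Let $\varepsilon>0$, and let $\ell$ be a linear functional on $\mathcal X$ such that $\ell(p)\le\omega$ whenever $\|p\|_s\le1$ and $\|A_\theta p\|\le\varepsilon$. Then there is $w$ such that $\|w\|\le\omega/\varepsilon$ and $|\ell(p)-\langle w,A_\theta p\rangle|\le\omega\|p\|_s$ for all $p\in\mathcal X$.*

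*Proof.* See Appendix A.4. □

Fix $y\in(0,1)$. The estimator is built in three steps.

*Step 1.* Split the auctions into two halves. Within a half, let $B_{(1)}<\dots<B_{(n)}$ be the pooled bids from the auctions of size $i_j$. Set $\check q_j=n(B_{(k)}-B_{(k-1)})$ on $((k-1)/n,k/n]$ for $2\le k\le n$, and $\check q_j=0$ elsewhere.

*Step 2.* Let $\Pi$ be the orthogonal projection onto the possibly discontinuous piecewise linear functions with knots $(k/N)^2$, $0\le k\le N=\lceil L^{1/5}\rceil$. Enumerate a countable $d$-dense subset of $\Theta$. Using the first half, let $\hat\theta$ be its first element that minimizes $\|q-\Pi\check q\|$ to within $1/L$. Write $\hat\phi$, $\hat\lambda$, and $\hat q$ for the objects associated with $\hat\theta$.

*Step 3.* Using the second half, compute $Y=H_{\hat\theta}(\check q-\hat q)$. Take $w$ from Lemma 4, applied at $\hat\theta$ to $\ell_{\hat\theta,y}$ with $\varepsilon=L^{-1/2}$ and $\omega=\omega_{\hat\theta,y}(\varepsilon)$. Set

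$$
\hat U(y)=\min\{1,\ U_{\hat\theta}(y)\,e^{-\langle w,Y\rangle}\}.
$$

Denote $\rho_L(\theta)=\omega_{\theta,y}(L^{-1/2})$.

**Theorem 1.** *Fix $y\in(0,1)$.*

1. *$|\hat U(y)-U(y)|/\rho_L(\theta)=O_P(1)$ uniformly over $\theta\in\Theta$.*
2. *For every interior $\theta$, the minimax rate for $U(y)$ over $\{\tilde\theta\in\Theta:d(\theta,\tilde\theta)\le L^{-3/8}\}$ is $\rho_L(\theta)$.*

*Proof.* See Appendix A.5. □

By an argument of Low (1997), the same rate governs the length of confidence intervals at the structure itself. Call a sequence of intervals for $U(y)$ *honest* if its asymptotic coverage is at least $0.95$ uniformly over $\Theta$.

**Corollary 1.** *There are honest intervals whose length is $O_P(\rho_L(\theta))$ at every $\theta\in\Theta$. At every interior $\theta$, any honest intervals have length at least $c\rho_L(\theta)$ with probability at least $1/2$ for all large $L$.*

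*Proof.* See Appendix A.5. □

### 3.3 Critical Points of the Markups

The next theorem evaluates the modulus.

**Theorem 2.** *Fix $y\in(0,1)$ and let $M$ be sufficiently large.*

1. *If $R_2',\dots,R_J'$ have no common zero, then $\rho_L(\theta)\asymp L^{-1/2}$. When $J\ge3$, this condition holds on an open and dense subset of the interior structures.*

2. *Let $J=2$. Suppose that $R_1'>0$ on $[0,1]$ and that $R_2'(\alpha^\circ)=0$ at a point with $y<y_1(\alpha^\circ)<1$. Then $\rho_L(\theta)\ge c\sqrt{\log L/L}$. If moreover $|R_2'(\alpha)|\asymp|\alpha-\alpha^\circ|^{r-1}$ on $[0,1]$ for some $r\ge2$, then*
$$
\rho_L(\theta)\asymp\begin{cases}\sqrt{\log L/L}&\text{if }r=2,\\[2pt] L^{-\frac{S+1+1/r}{2S+3}}&\text{if }r>2.\end{cases}
$$
*These hypotheses hold with $r=2$ on a nonempty open set of interior structures. Every odd $r\ge3$ occurs at some interior structure.*

3. *For every $J\ge2$ and every set of $J$ sizes, there is an interior structure with CRRA utility at which $\rho_L(\theta)\asymp L^{-(S+1)/(2S+3)}$.*

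*Proof.* See Appendix A.6. □

The failure of the parametric rate requires no unusual primitives: the open set in part 2 contains a structure with CRRA utility and a quadratic value quantile function. Parts 1 and 3 describe the value of additional auction sizes. A third size restores the parametric rate generically, but no finite number of sizes improves the worst-case rate.

## 4 Estimating the Utility Function Uniformly

I now turn to the loss used by Zincenko (2018).

**Theorem 3.** *Let $M$ be sufficiently large. The minimax rate over $\Theta$ for estimating $U$ in the sup-norm on $[0,1]$ is*

$$
L^{-\min\left\{\frac{S+1}{2S+3},\ \frac{S+\gamma}{2S+1}\right\}}.
$$

*For the sup-norm on $[y_0,1]$, with $y_0\in(0,1)$ fixed, it is $L^{-(S+1)/(2S+3)}$.*

*Proof.* See Appendix A.7. □

The first exponent comes from flat markups. The second comes from gains of order $L^{-1/(2S+1)}$, where a strongly concave utility function is steep and few bids are observed. The second exponent is the smaller one exactly when $\gamma<1/(2S+3)$. For $S=1$, this means that the class admits CRRA coefficients above $0.8$.

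The second regime also affects how bounds pass from $\lambda$ to $U$. In Appendix A.7, a CRRA structure is perturbed so that $\lambda$ moves by $O(h^{s})$ while $U$ moves by at least $ch^{s-1+\gamma}$, with $h\to0$. The map $\lambda\mapsto U$ is therefore not Lipschitz in the sup-norm on $[0,1]$. The Lipschitz bound invoked in Appendix A.6 of Zincenko (2018) needs a restriction such as $y\ge y_0$.

## 5 Concluding Remarks

This paper has found the optimal uniform rate for the bidders' utility function, and the optimal local rate for the utility of a given gain, in the model without covariates. The lower bounds also apply when covariates are present, since values may be independent of them. I do not claim matching upper bounds in that case.

The estimators serve to show that the lower bounds are sharp. They require knowledge of $(S,\gamma,M)$, and I have not studied their computation or finite-sample behavior. Limit distributions and exact constants at critical points remain to be determined.

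## A Appendix: Proofs

Two elementary facts are used repeatedly. First, suppose that $z$ is bounded and solves $\alpha z'+Qz=f$ on $(0,1]$, where $Q\ge1$ and $f$ are bounded and continuous. Then

$$
z(\alpha)=\int_0^\alpha f(x)\exp\Big(-\int_x^\alpha\frac{Q(t)}{t}dt\Big)\frac{dx}{x},\qquad |z(\alpha)|\le\frac1\alpha\int_0^\alpha|f|.\tag{A.1}
$$

If also $Q\le C$ and $f(x)\ge cx$, then $z(\alpha)\ge c\alpha/(C+1)$.

Second, for $f\in C^n$ on an interval of length $h$ and $0\le k<n$,

$$
\|f^{(k)}\|_\infty\le C\big(h^{-k-1/2}\|f\|_{L^2}+h^{n-k}\|f^{(n)}\|_\infty\big),\tag{A.2}
$$

with all norms taken on that interval. This follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $n$.

Throughout, $\psi$ is a smooth nondecreasing function that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$.

### A.1 Proof of Lemma 1

**1.** We have $1\le\lambda'\le1/\gamma$ and $\|\lambda\|_s\le C$. The gain solves $\alpha y_j'+[m_j\lambda(y_j)/y_j]\,y_j=\alpha v'$, so (A.1) gives $y_j\asymp\alpha$. Hence $R_j\asymp\alpha$ and $q_j\asymp1$. For $2\le k\le s$, differentiating (2) $k$ times on $(0,1]$ gives

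$$
\alpha b_j^{(k+1)}+[k+m_j\lambda'(y_j)]\,b_j^{(k)}=m_j\lambda'(y_j)v^{(k)}+P_k,
$$

where $P_k$ is a polynomial in $\lambda''(y_j),\dots,\lambda^{(k)}(y_j)$ and $y_j',\dots,y_j^{(k-1)}$. Since $b_j^{(k)}$ is bounded, (A.1) and induction give $|b_j^{(k)}|\le C$. The bound for $R_j=\lambda(v-b_j)$ follows.

**2.** The function $z=y_1-y_j$ solves $\alpha z'+Qz=(m_j-m_1)R_j\ge c\alpha$, where $Q/m_1$ is the mean of $\lambda'$ between $y_j$ and $y_1$. Thus $R_1-R_j\ge z\ge c\alpha$. Since $R_1\le C\alpha$, the claim follows.

**3.** Let $\tilde\theta\to\theta$. The difference $z=\tilde b_j-b_j$ solves $\alpha z'+Qz=Q(\tilde v-v)+m_j(\tilde\lambda-\lambda)(y_j)$ with $1\le Q\le C$, so it tends to zero uniformly. Hence $\tilde R_j\to R_j$ uniformly, and also in $C^1$ by part 1 and (A.2). Then $\tilde b_j''=m_j(\tilde R_j/\alpha)'$ converges uniformly on $[a,1]$, and so does $\tilde R_j''=[\tilde\lambda(\tilde v-\tilde b_j)]''$. □

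### A.2 Proof of Lemma 2

**1.** Let $e=p\circ R_1-p\circ R_2$ and $u_0=\varepsilon^{2/(2s-1)}$. Then $e(0)=0$, $\|e\|_s\le C$, and $\|e\|_{L^2[0,\alpha]}\le\alpha\varepsilon$.

For $\alpha\ge u_0$, apply (A.2) on $[\alpha-h,\alpha]$ with $h=(\varepsilon\alpha)^{2/(2s+1)}\le\alpha$. This gives $|e(\alpha)|\le Ch^s$. On $[0,u_0]$, (A.2) with $k=1$ gives $|e'|\le Cu_0^{s-1}$. The two branches of $\Delta_\varepsilon$ cross at $u_0$, so $|e|\le C\Delta_\varepsilon$ on $[0,1]$.

Now use the recursion of Guerre et al. (2009). Given $u\le\bar R$, choose $\alpha_0$ with $R_1(\alpha_0)=u$, and then $\alpha_{t+1}$ with $R_1(\alpha_{t+1})=R_2(\alpha_t)$. By Lemma 1, $\alpha_t\le C\kappa^tu$. Therefore

$$
|p(u)|=\Big|\sum_{t\ge0}e(\alpha_t)\Big|\le C\sum_{t\ge0}\kappa^{4t/5}\Delta_\varepsilon(u)\le C\Delta_\varepsilon(u).
$$

**2.** Let $a_j=R_j'(0)\in[c,C]$, so that $a_2\le\kappa a_1$. On $[0,\alpha_*]$, both $R_j'$ and $R_j/\alpha$ equal $a_j(1+O(\alpha_*))$. Put $z(u)=p(u)/u$. For small $\alpha_*$, a change of variable gives

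$$
\|p(R_j)/\alpha\|_{L^2[0,\alpha_*]}=\sqrt{a_j}\,(1+O(\alpha_*))\,\|z\|_{L^2[0,R_j(\alpha_*)]}.
$$

Because $R_2\le R_1$, the triangle inequality yields

$$
\|A_\theta p\|\ge\sqrt{a_1}\,\big(1-\sqrt\kappa-O(\alpha_*)\big)\|z\|_{L^2[0,R_1(\alpha_*)]}.
$$

Choose $\alpha_*$ small, and then $u_*\le\inf_\Theta R_1(\alpha_*)$. □

### A.3 Proof of Lemma 3

**1.** Subtracting the two versions of (3) gives

$$
\tilde v-v=\int_0^\alpha(\tilde q_j-q_j)+p(R_j)+\frac{\alpha\bar\phi_j}{m_j}(\tilde q_j-q_j),
$$

where $\bar\phi_j$ is the mean of $\tilde\phi'$ between $R_j$ and $\tilde R_j$. The left side does not depend on $j$. Hence $A_\theta p$ equals $H_\theta(\tilde q-q)$ with each $\phi'(R_j)$ replaced by $\bar\phi_j$. In particular, $\|A_\theta p\|\le C\delta$. Since $\|p\|_s\le2M$ and $s\ge2$, Lemma 2 gives

$$
|p(u)|\le C\min\{\delta^{4/5},\delta^{2/3}u\}\quad\text{on }[0,\bar R].\tag{A.3}
$$

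Applying (A.2) with $n=2$ and $h=\delta^{2/5}$ gives $|p'|\le C\delta^{2/5}$ on $[0,\bar R]$ and $|\tilde R_j-R_j|\le C\delta^{4/5}$ on $[0,1]$. Thus $|\bar\phi_j-\phi'(R_j)|\le C\delta^{2/5}$, which proves the claim.

**2.** Substitute $t=\phi(u)$ in (1) and integrate by parts:

$$
-\log U(y)=\frac1{\lambda(1)}-\frac{y}{\lambda(y)}+\int_{\lambda(y)}^{\lambda(1)}\frac{\phi(u)}{u^2}du.
$$

Subtracting the same identity for $\tilde\theta$ gives

$$
\log\tilde U(y)-\log U(y)+\ell_{\theta,y}(p)=\Gamma(1)-\Gamma(y),\qquad \Gamma(t)=\int_{\tilde\lambda(t)}^{\lambda(t)}\frac{\tilde\phi(u)-t}{u^2}du.
$$

The range of integration has length at most $|p(\lambda(t))|/\gamma$. On it, $|\tilde\phi(u)-t|\le|p(\lambda(t))|$ and $u\ge t\ge\gamma\lambda(t)$. By (A.3), $|\Gamma(t)|\le C\delta^{4/3}$.

**3.** Let $\|f\|_s\le1$ and $\|A_{\tilde\theta}f\|\le\varepsilon\le\delta$. As in part 1, $|f|\le C\delta^{4/5}$ and $|f'|\le C\delta^{2/5}$ on the range of $\tilde R_1$. These bounds extend to the range of $R_1$, whose endpoint differs by at most $C\delta^{4/5}$. Since also $|\tilde\lambda-\lambda|\le C\delta^{4/5}$ on $[0,1]$,

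$$
\|A_\theta f-A_{\tilde\theta}f\|\le C\delta^{7/5}\le C\varepsilon,\qquad|\ell_{\theta,y}(f)-\ell_{\tilde\theta,y}(f)|\le C\delta^{8/5}\le C\varepsilon.
$$

By (4), $\omega_{\tilde\theta,y}(\varepsilon)\le\omega_{\theta,y}(C\varepsilon)+C\varepsilon\le C\omega_{\theta,y}(\varepsilon)$. The reverse inequality follows by symmetry. □

### A.4 Proof of Lemma 4

Give $\mathcal X\times(L^2)^{J-1}$ the norm $\max\{\|p\|_s,\|z\|/\varepsilon\}$. On the graph of $A_\theta$, the functional $(p,A_\theta p)\mapsto\ell(p)$ has norm at most $\omega$. By the Hahn–Banach theorem, it has an extension $(p,z)\mapsto\Lambda(p)+\langle w,z\rangle$ of the same norm. Thus $\varepsilon\|w\|\le\omega$ and $|\ell(p)-\langle w,A_\theta p\rangle|=|\Lambda(p)|\le\omega\|p\|_s$. □

### A.5 Proofs of Theorem 1 and Corollary 1

Let $\varepsilon=L^{-1/2}$. With probability tending to one, each half of the sample contains at least $cL$ auctions of every size. In the upper bounds I condition on such a sequence of sizes. The first auxiliary lemma describes the sampling error.

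**Lemma A.1.** *In each half, $\check q=q+\xi+\zeta$, where $\|\zeta\|=O_P(\varepsilon)$ and $E\langle w,\xi\rangle^4\le C\varepsilon^4\|w\|^4$ for every nonrandom $w$. The pairs $(\xi,\zeta)$ of the two halves are independent. Moreover, $d(\hat\theta,\theta)=O_P(L^{-2/5})$. All bounds are uniform over $\Theta$.*

*Proof.* See Appendix B.1. □

The second lemma turns a perturbation of $\phi$ into an exact equilibrium. It also controls the highest bids, which would otherwise reveal the perturbation.

**Lemma A.2.** *Let $\theta\in\Theta$ satisfy all inequalities of Definition 1 with slack, except possibly $\gamma\le\phi'\le1$. There are $\delta_0,C>0$ and $\chi_1,\dots,\chi_J\in C_c^\infty(0,\alpha_*)$, depending on $\theta$, with the following property. Suppose that $p\in\mathcal X$ and $z\in\mathbb R^J$ satisfy $\|p\|_s+|z|\le\delta_0$ and $\gamma\le\phi'+p'\le1$. Then, for some $t\in\mathbb R^J$,*

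$$
\tilde\theta=\Big(\phi+p,\ v+p\circ R_1+\sum_kt_k\chi_k\Big)
$$

*belongs to $\Theta$, has $\tilde b_j(1)=b_j(1)+z_j$ for all $j$, and satisfies $|t|+d(\theta,\tilde\theta)\le C(\|A_\theta p\|+|z|)$. If $z=0$, the total variation distance between the two laws of the sample is at most $C\sqrt L\,\|A_\theta p\|$.*

*Proof.* See Appendix B.2. □

*Upper bound.* Condition on the first half and suppose that $d(\hat\theta,\theta)\le\varepsilon^{3/4}$. By Lemma A.1, this event has probability tending to one uniformly. Put $p=\phi-\hat\phi$, so that $\|p\|_s\le2M$. Apply Lemma 3 with $\hat\theta$ as the base structure. Together with Lemma A.1, it gives

$$
Y=A_{\hat\theta}p+H_{\hat\theta}\xi+\varrho,\qquad\|\varrho\|=O_P(\varepsilon),\tag{A.4}
$$

$$
\sup_{0<y\le1}|\log U(y)-\log U_{\hat\theta}(y)+\ell_{\hat\theta,y}(p)|\le C\varepsilon.\tag{A.5}
$$

By Lemma 4,

$$
|\langle w,Y\rangle-\ell_{\hat\theta,y}(p)|\le2M\rho_L(\hat\theta)+|\langle H_{\hat\theta}^*w,\xi\rangle|+\|w\|\,\|\varrho\|=O_P(\rho_L(\hat\theta)).
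$$

By (A.5) and (4), the error in $\log\hat U(y)$ is $O_P(\rho_L(\hat\theta))$. So is the error in $\hat U(y)$, because $\hat U(y)$ and $U(y)$ are at most one. Lemma 3.3 gives $\rho_L(\hat\theta)\asymp\rho_L(\theta)$, which proves part 1. A second use of Lemma 3.3 gives the upper bound in part 2.

*Lower bound.* Choose $p_L$ with $\|p_L\|_s\le1$, $\|A_\theta p_L\|\le\varepsilon$, and $\ell_{\theta,y}(p_L)\ge\rho_L(\theta)/2$. Apply Lemma A.2 with $z=0$ and $p=\delta p_L$, for a small fixed $\delta>0$. This gives $\theta_L\in\Theta$ with $d(\theta,\theta_L)\le\varepsilon$ and total variation distance at most $1/4$. By Lemma 3.2 and (4), for large $L$,

$$
|\log U_{\theta_L}(y)-\log U(y)|\ge\delta\rho_L(\theta)/2-C\varepsilon^{4/3}\ge\delta\rho_L(\theta)/4.
$$

Both utilities lie in $[y,1]$, so they differ by at least $2c\rho_L(\theta)$ for some $c>0$. No estimate is at distance less than $c\rho_L(\theta)$ from both. The probabilities of an error of at least this size under $\theta$ and $\theta_L$ therefore sum to at least $3/4$. This completes the proof of part 2.

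*Corollary 1.* By the upper bound, the intervals $\hat U(y)\pm C\rho_L(\hat\theta)$ are honest for large $C$ and have the stated length. Conversely, under $\theta$, an honest interval contains both $U(y)$ and $U_{\theta_L}(y)$ with probability at least $1-0.05-0.05-1/4-o(1)$. □

### A.6 Proof of Theorem 2

Let $\varepsilon=L^{-1/2}$ and $h=\varepsilon^{2/(2s+1)}$, so that $h^{s+1/2}=\varepsilon$. To bound the modulus from below, it suffices to evaluate $\ell_{\theta,y}$ at some $p$ with $\|p\|_s\le C$ and $\|A_\theta p\|\le C\varepsilon$.

The examples have CRRA utility, $\phi(u)=\gamma_0u$ with $\gamma_0\in(\gamma,1)$. Put $\mu_j=m_j/\gamma_0$ and $\mathsf D=\alpha\,d/d\alpha$. Then $R_j=y_j/\gamma_0$, and $y_j$ is the unique bounded solution of

$$
(\mathsf D+\mu_j)y_j=\mathsf Dv.\tag{A.6}
$$

We may therefore prescribe one gain function and recover $v$ from (A.6). Multiplying $v$ by a constant multiplies all gains by that constant. Differentiating (A.6) for $j$ and $k$ and subtracting gives, by (A.1),

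$$
y_j'(\alpha)=y_k'(\alpha)-(\mu_j-\mu_k)\,\alpha^{-\mu_j-1}\int_0^\alpha x^{\mu_j}y_k'(x)\,dx.\tag{A.7}
$$

**1.** *The rate.* Cover $[0,1]$ by finitely many intervals, on each of which $|R_j'|\ge c$ for some $j\ge2$. Let $N(u)=\int_0^up^2$. For $u\le\bar R$, let $a$ be the first point at which $R_1=u$. Then

$$
N(u)=\int_0^ap(R_1)^2R_1'\le C\int_0^ap(R_1)^2.
$$

On each interval of the cover, write $p(R_1)=p(R_j)+\alpha(A_\theta p)_j$ and change variable to $R_j$. Since $R_j\le\kappa u$ on $[0,a]$, we obtain $N(u)\le CN(\kappa u)+C\|A_\theta p\|^2$. After a fixed number of iterations the argument falls below $u_*$, where Lemma 2.2 applies. Thus $N(\bar R)\le C\|A_\theta p\|^2$ and $\omega_{\theta,y}(\varepsilon)\le C\varepsilon$. The reverse bound is in (4).

*Genericity.* Openness follows from Lemma 1.3. For density, let $J\ge3$ and apply Lemma A.2 to an interior $\theta$ with $p=0$. Suppose that $\tilde R_2'(a)=\tilde R_3'(a)=0$. Then $a>\alpha_*$ by Lemma 2.2, and $\tilde v=v$ on $[\alpha_*,1]$. For $j=2,3$ we have $\tilde q_j(a)=v'(a)$, so

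$$
\tilde b_j(a)=v(a)-\phi\big(av'(a)/m_j\big).
$$

Let $\beta_j(a)$ be the value at $1$ of the solution of the differential equation in (2) that starts from this point, with $\lambda$ extended as an odd function. It depends only on $\theta$ and $a$, and it is Lipschitz in $a\in[\alpha_*,1]$ by Gronwall's inequality. Thus $(b_2(1)+z_2,\,b_3(1)+z_3)$ lies on the Lipschitz curve $(\beta_2,\beta_3)$, which has planar measure zero. Arbitrarily small $z$ avoid this curve, and $\tilde\theta\to\theta$ as $z\to0$.

**2.** Let $T=R_2\circ R_1^{-1}$ on $[0,\bar R]$. This map is $C^s$, satisfies $T(u)\le\kappa u$, and has a critical point at $u^\circ=R_1(\alpha^\circ)\in(\lambda(y),\lambda(1))$. With $e=p-p\circ T$, we have $\|A_\theta p\|\asymp\|e(u)/u\|_{L^2[0,\bar R]}$.

*Lower bounds.* Let $e\ge0$ vanish on a fixed neighborhood of zero, with $\|e\|_s\le C$ and $\|e\|_{L^2}\le C\varepsilon$. Then $p=\sum_{t\ge0}e\circ T^t$ has a bounded number of nonzero terms and solves $p-p\circ T=e$. Extend it beyond $\bar R$ by its Taylor polynomial times a cutoff. We obtain $\|p\|_s\le C$, $\|A_\theta p\|\le C\varepsilon$, and

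$$
\ell_{\theta,y}(p)\ge c\int_{\lambda(y)}^{\lambda(1)}e(T(u))\,du.
$$

Let $\chi\ge0$ be a smooth cutoff that equals one near $T(u^\circ)$ and vanishes near zero. Take

$$
e(u)=\frac{\varepsilon}{\sqrt{\log(1/h)}}\,\chi(u)\,\big[h^2+(u-T(u^\circ))^2\big]^{-1/4}.
$$

Then $\|e\|_{L^2}\le C\varepsilon$ and $\|e\|_s\le C\varepsilon h^{-s-1/2}=C$. Since $|T(u^\circ+x)-T(u^\circ)|\le Cx^2$,

$$
\ell_{\theta,y}(p)\ge\frac{c\varepsilon}{\sqrt{\log(1/h)}}\int_{\sqrt h}^{c}\frac{dx}{x}\ge c\varepsilon\sqrt{\log(1/\varepsilon)}.
$$

For order $r>2$, take instead $e(u)=h^s\psi(-|u-T(u^\circ)|/h)$. Then $e\circ T=h^s$ within distance $ch^{1/r}$ of $u^\circ$, so $\ell_{\theta,y}(p)\ge ch^{s+1/r}$.

*Upper bounds.* Let $\|p\|_s\le1$ and $\|A_\theta p\|\le\varepsilon$. Fix $n$ with $\kappa^n\bar R\le u_*$ and write

$$
p=\sum_{t<n}e\circ T^t+(p\mathbf 1_{[0,u_*]})\circ T^n.
$$

By Lemma 2, each term has the form $f\circ T^t$ with $\|f\|_{L^2}\le C\varepsilon$ and $\|f\|_\infty\le Ch^s$.

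The map $T$ is at most two-to-one, and an orbit visits $u^\circ$ at most once. By the chain rule, $(T^t)'$ has finitely many zeros, and it vanishes to order $r-1$ at each. Hence $|T^t(F)|\ge c|F|^r$ for any measurable $F$ inside an interval of monotonicity of $T^t$. It follows that $|T^{-t}(E)|\le C|E|^{1/r}$ for every Borel set $E$.

Let $\nu(x)=|\{|f|>x\}|$. Then

$$
\int_0^{\bar R}|f\circ T^t|\le C\int_0^{Ch^s}\nu(x)^{1/r}dx,\qquad\int_0^\infty x\,\nu(x)\,dx\le C\varepsilon^2.
$$

If $r=2$, split the middle integral at $\varepsilon$ and use the Cauchy–Schwarz inequality on the upper part. This gives the bound $C\varepsilon\sqrt{\log(1/\varepsilon)}$. If $r>2$, use $\nu(x)\le C\varepsilon^2/x^2$ to obtain $C\varepsilon^{2/r}h^{s(1-2/r)}=Ch^{s+1/r}$. Since $\ell_{\theta,y}(p)\le C\int_0^{\bar R}|p|$, the rates follow.

*Examples.* Take $v'(\alpha)=1-a\alpha$. By (A.6),

$$
y_j'(\alpha)=\frac1{\mu_j+1}-\frac{2a\alpha}{\mu_j+2}.
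$$

Choose $a$ strictly between $\frac{\mu_2+2}{2\mu_2+2}$ and $\frac{\mu_1+2}{2\mu_1+2}$. Then $v'>0$, $y_1'>0$, and $y_2'$ has one simple zero $\alpha^\circ\in(0,1)$. Rescale $v$ so that $y<y_1(\alpha^\circ)<1<y_1(1)$. The structure is interior for large $M$. By Lemma 1.3, the hypotheses with $r=2$ hold on a neighborhood of it.

For odd $r\ge3$, prescribe $y_2'=(\alpha-\frac12)^{r-1}+\exp(-(\alpha-\frac12)^{-2})$. Then $v'>0$ by (A.6) and $y_1'>0$ by (A.7). Rescale as before. As $r\to\infty$, the first summand tends to zero in $C^s$, and the limit still has $v'>0$ and $y_1'>0$. One value of $M$ therefore serves for all $r$.

**3.** The upper bound follows from Lemma 2.1. The lower bound takes three steps.

*Step (i): making all markups but the first flat.* Choose $y_1'$ smooth and positive on $[0,1]$, equal to $\alpha^{-\mu_1-1}$ on $[\frac14,1]$, and such that

$$
\int_0^{1/4}x^{\mu_j}y_1'(x)\,dx=\int_0^{1/4}x^{\mu_j-\mu_1-1}dx,\qquad j=2,\dots,J.
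$$

To construct it, replace $\alpha^{-\mu_1-1}$ on a short interval at zero by a smaller positive smooth function. Because $\mu_j>\mu_1$, the moments change by arbitrarily little. The powers $x^{\mu_j}$ are linearly independent, so small multiples of fixed bumps in $(\frac18,\frac14)$ restore the moments and preserve positivity.

By (A.6), $v'>0$. By (A.7), each $R_j$ with $j\ge2$ equals a constant $c_j>0$ on $[\frac14,1]$. These constants are distinct, because $m_jc_j=v'(1)$.

*Step (ii): making the earlier crossings transversal.* For a polynomial $P$ of degree at most $J-2$, let

$$
z(\alpha)=\alpha P(\alpha)\big(\tfrac12-\alpha\big)_+^{s+J-1}.
$$

Add $\prod_{k\ge2}(\mathsf D+\mu_k)z$ to $\mathsf Dv$. Then $v$ remains $C^s$. By (A.6), each $y_j$ with $j\ge2$ increases by $\prod_{k\ge2,\,k\ne j}(\mathsf D+\mu_k)z$.

At any $a\in(0,\frac12)$, this increment is a nonzero linear function of $P$, as the choice $P(\alpha)=(\alpha-a)^{J-2}$ shows. The smooth map $(a,P)\mapsto R_j(a)$ is therefore a submersion. By the parametric form of Sard's theorem, for almost every $P$, each of $c_2,\dots,c_J$ is a regular value of each of $R_2,\dots,R_J$ on $(0,\frac12)$.

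Choose such a $P$ with $P(\frac12)\ne0$, small enough that $v'$ and $y_1'$ remain positive. Rescale $v$, and with it the $c_j$, so that $y_1(\frac12)<1<y_1(1)$. The resulting structure is interior for large $M$. For $j\ge2$, it satisfies

$$
R_j=c_j\ \text{ on }[\tfrac12,1],\qquad R_j(\alpha)=c_j+(\tfrac12-\alpha)^{s+1}P_j(\alpha)\ \text{ on }[\tfrac14,\tfrac12],\tag{A.8}
$$

where $P_j$ is a polynomial with $P_j(\frac12)\ne0$.

*Step (iii): the perturbation.* Fix $\sigma>0$ so small that every $R_j$ is strictly monotone on $[\frac12-\sigma,\frac12]$ and the $J$ sets $R_j([\frac12-\sigma,1])$ are disjoint. Let $\tau=h^{1/(s+1)}$, and take $L$ large. For $j=1,\dots,J$, define $p_j$ on the $j$th set by

$$
p_j(R_j(\alpha))=h^s\psi\big((\alpha-\tfrac12)/\tau\big),\qquad\tfrac12-\sigma\le\alpha\le1.\tag{A.9}
$$

This is consistent, because the right side is constant on $[\frac12,1]$. Extend $p_j$ by zero beyond $R_j(\frac12-\sigma)$. Beyond the other endpoint, put $p_1=h^s$, and put $p_j(u)=h^s\psi(-|u-c_j|/h)$ for $j\ge2$.

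By (A.8), the maps $x\mapsto[R_j(\frac12+\tau x)-c_j]/h$ on $[-2,-1]$ are bounded in $C^s$, with derivatives bounded away from zero. Thus, for $j\ge2$, $p_j$ is supported within $Ch$ of $c_j$ and satisfies $|p_j^{(k)}|\le Ch^{s-k}$ for $k\le s$. Also $\|p_1\|_s\le Ch^s\tau^{-s}\le C$. Hence $p=\sum_jp_j$ satisfies $\|p\|_s\le C$.

On $[\frac12-\sigma,1]$, (A.9) gives $A_\theta p=0$. On $[0,\frac12-\sigma]$, every markup is at most $R_1(\frac12-\sigma)$, so none reaches the support of $p_1$. There, $A_\theta p$ vanishes unless some $R_k$ is within $Ch$ of some $c_j$. By Step (ii) and $R_1'>0$, this happens on a set of measure $O(h)$ that is bounded away from zero. Hence $\|A_\theta p\|\le Ch^{s+1/2}=C\varepsilon$.

Finally, $p\ge0$, and $p=h^s$ on $[R_1(\frac12),\infty)$, where $R_1(\frac12)<\lambda(1)$. Therefore $\ell_{\theta,y}(p)\ge ch^s=cL^{-s/(2s+1)}$. □

### A.7 Proof of Theorem 3

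Let $\varepsilon=L^{-1/2}$ and $u_0=\varepsilon^{2/(2s-1)}$. The claimed rate on $[0,1]$ has the order of

$$
\bar\rho=\varepsilon^{2s/(2s+1)}+u_0^{s-1+\gamma}.
$$

*Lower bound.* Theorems 1.2 and 2.3 give the first term, on $[y_0,1]$ as well as on $[0,1]$.

For the second term, take $\phi(u)=\gamma u$ and $v$ linear, scaled so that $y_1(1)=2$. All markups are then linear. Let $h=u_0$ and $p(u)=\delta h^s\psi(u/h-3)$, for a small fixed $\delta>0$. This function is nondecreasing, vanishes below $h$, and is constant above $2h$. So $A_\theta p$ is supported where $\alpha\asymp h$, and $\|A_\theta p\|\le C\delta h^{s-1/2}=C\delta\varepsilon$.

Lemma A.2 with $z=0$ gives $\tilde\theta\in\Theta$ with $d(\theta,\tilde\theta)\le\varepsilon$ and total variation distance at most $1/4$. At $y=\gamma h$, we have $U(y)=(\gamma h)^\gamma$ and $\ell_{\theta,y}(p)\asymp h^{s-1}\gg\varepsilon$. By Lemma 3.2, $|\tilde U(y)-U(y)|\asymp h^{s-1+\gamma}$. The two-point argument of Appendix A.5 gives the bound.

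*Construction of the estimator.* Keep $\hat\theta$ and $Y$ from Section 3.2. By Lemmas 2.1 and 4, for each $u\in(0,\hat\lambda(1)]$ there is $w_u$ such that

$$
\varepsilon\|w_u\|\le C\Delta_\varepsilon(u),\qquad|f(u)-\langle w_u,A_{\hat\theta}f\rangle|\le C\Delta_\varepsilon(u)\|f\|_s\quad(f\in\mathcal X).\tag{A.10}
$$

We can take $u\mapsto w_u$ to be a step function with countably many steps. Indeed, the weight for $u'$ also works for $u$ whenever $0\le u-u'\le\Delta_\varepsilon(u)$.

By Lemma 2.2, there is a linear operator $K$ into $L^2[0,u_*]$, of norm at most $C$, with $(KA_{\hat\theta}f)(u)=f(u)/u$. It is defined by this formula on the range of $A_{\hat\theta}$, by continuity on the closure, and by zero on the orthogonal complement.

Let $G=[u_0,u_*]$ and $F=(0,\hat\lambda(1)]\setminus G$. Define

$$
\hat\Psi(a)=\int_{F\cap[a,\infty)}\frac{\langle w_u,Y\rangle}{u^2}du+\int_{G\cap[a,\infty)}\frac{(KY)(u)}{u}du,
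$$

and set $\bar U(0)=0$ and $\bar U(y)=\min\{y^\gamma,\ U_{\hat\theta}(y)\exp(-\hat\Psi(\hat\lambda(y)))\}$.

*Upper bound.* Work on the event used in Appendix A.5, with $p=\phi-\hat\phi$. Let $\Psi(a)=\int_a^{\hat\lambda(1)}p(u)u^{-2}du$. Since $U(y)\le y^\gamma$ and $y\le\hat\lambda(y)$, (A.5) gives

$$
\sup_{[0,1]}|\bar U-U|\le C\varepsilon+\sup_{0<a\le\hat\lambda(1)}a^\gamma|\hat\Psi(a)-\Psi(a)|.
$$

The contribution of $F$ is at most $\int_F|\langle w_u,Y\rangle-p(u)|u^{\gamma-2}du$. By (A.4) and (A.10),

$$
|\langle w_u,Y\rangle-p(u)|\le C\Delta_\varepsilon(u)\big(1+\|\varrho\|/\varepsilon\big)+|\langle w_u,H_{\hat\theta}\xi\rangle|.
$$

The last term has conditional mean at most $C\Delta_\varepsilon(u)$. Since $\int_F\Delta_\varepsilon(u)u^{\gamma-2}du\le C\bar\rho$, this contribution is $O_P(\bar\rho)$.

For the contribution of $G$, it suffices to consider $a\in G$. The error is $\int_a^{u_*}K(H_{\hat\theta}\xi+\varrho)\,du/u$. The part involving $\varrho$ is at most $C\|\varrho\|a^{-1/2}$. Write the other part as $Z(1/a)$. The process $Z$ is continuous and vanishes at $1/u_*$, and Lemma A.1 gives

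$$
E|Z(t)-Z(t')|^4\le C\varepsilon^4|t-t'|^2.
$$

Dyadic chaining then yields

$$
E\sup_{t\le\bar t}|Z(t)|\le C\varepsilon\sqrt{\bar t}\,\sum_{n\ge0}2^{n/4}2^{-n/2}\le C\varepsilon\sqrt{\bar t}.
$$

Summing over dyadic ranges of $a$, the contribution of $G$ is

$$
O_P\Big(\varepsilon\sum_{1\le2^k\le2/u_0}2^{k(1/2-\gamma)}\Big).
$$

If $\gamma<1/2$, this is $O_P(\varepsilon u_0^{\gamma-1/2})=O_P(u_0^{s-1+\gamma})$. Otherwise it is $O_P(\varepsilon\log L)$. In both cases it is $O_P(\bar\rho)$.

For $y\ge y_0$, only $u\ge y_0$ enters the integrals. The two contributions are then $O_P(\varepsilon^{2s/(2s+1)})$ and $O_P(\varepsilon)$. □

## B Appendix: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

Fix a half and a size, with $n\asymp L$ bids. Represent the ordered bids as $B_{(k)}=b_j(\Sigma_k/\Sigma_{n+1})$, where $\Sigma_k=E_1+\dots+E_k$ and the $E_k$ are standard exponential variables. These variables are independent across $k$, sizes, and halves. On the $k$th cell, $k\ge2$, the mean value theorem gives

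$$
\check q_j=q_j(x_k)\,E_k\,n/\Sigma_{n+1},\qquad\Sigma_{k-1}/\Sigma_{n+1}\le x_k\le\Sigma_k/\Sigma_{n+1}.
$$

Both $\max_k|x_k-k/n|$ and $|n/\Sigma_{n+1}-1|$ are $O_P(n^{-1/2})$, and $q_j$ is uniformly Lipschitz. Hence $|\check q_j-q_jE_k|\le O_P(n^{-1/2})E_k$ uniformly over these cells. The first cell contributes $O_P(n^{-1/2})$ to the $L^2$ norm.

Put $\xi_j=q_j(E_k-1)$ on the $k$th cell, $1\le k\le n$. Then $\|\zeta\|=O_P(\varepsilon)$. The variable $\langle w,\xi\rangle$ is a sum of independent centered exponentials with coefficients $c_{jk}$ such that $\sum c_{jk}^2\le C\|w\|^2/L$. Its fourth moment is at most $9(\sum c_{jk}^2)^2$.

For the pilot estimator, Lemma 1 and the identity $\alpha q_j''=m_jR_j''-2q_j'$ give $|q_j'|\le C$ and $|q_j''|\le C/\alpha$. Linear interpolation between consecutive knots $(k/N)^2$ therefore has error at most $CN^{-2}$. The range of $\Pi$ has dimension $2N$, so $E\|\Pi\xi\|^2\le CN/L$. Thus

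$$
\|\Pi\check q-q\|=O_P\big(N^{-2}+\sqrt{N/L}\big)=O_P(L^{-2/5}).
$$

Finally, $d(\hat\theta,\theta)\le2\|\Pi\check q-q\|+1/L$. □

### B.2 Proof of Lemma A.2

For a function $Q\ge1$, write $k_Q(x)=\frac{Q(x)}{x}\exp(-\int_x^1Q(a)\,da/a)$, so that $0\le k_Q\le\sup Q$. Let $Q_j^0=m_j\lambda'(y_j)$. As $x\to0$,

$$
\log k_{Q_j^0}(x)/\log x\to m_j\lambda'(0)-1.
$$

These limits are distinct, so the functions $k_{Q_j^0}$ are linearly independent on $(0,\alpha_*)$. Choose $\chi_k\in C_c^\infty(0,\alpha_*)$ with $\int k_{Q_j^0}\chi_k=\mathbf 1\{j=k\}$.

When $\|p\|_s+|t|$ is small, $\tilde\theta$ satisfies conditions 1 and 2 of Definition 1, so its equilibrium exists. Put

$$
D_j=\tilde b_j-b_j,\qquad f_j=p(R_1)-p(R_j)+\sum_kt_k\chi_k.
$$

Then $\tilde y_j-\tilde\phi(R_j)=f_j-D_j$. Since $R_j=\tilde\lambda(\tilde\phi(R_j))$, equation (2) gives the exact identity

$$
\alpha D_j'+Q_jD_j=Q_jf_j,\tag{B.1}
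$$

where $Q_j/m_j$ is the mean of $\tilde\lambda'$ between $\tilde\phi(R_j)$ and $\tilde y_j$. By (A.1), $|D_j(\alpha)|\le C\int_0^\alpha|f_j(x)|\,dx/x$. Hardy's inequality and (B.1) then give

$$
\|D_j\|_\infty\le\|D_j'\|\le C\|f_j/\alpha\|\le C(\|A_\theta p\|+|t|).\tag{B.2}
$$

Because $\|A_\theta p\|\le C\|p\|_s$, condition 3 also holds when $\|p\|_s+|t|$ is small. Moreover, $Q_j\to Q_j^0$ uniformly as $\|p\|_s+|t|\to0$.

By (A.1), $D_j(1)=\int_0^1k_{Q_j}f_j$. Hence, for small $\|p\|_s+|t|$, the vector $D(1)$ satisfies

$$
|D(1)-t|\le|t|/2+C\|A_\theta p\|.
$$

The map $t\mapsto t-D(1)+z$ is continuous by Lemma 1.3 and (3). For small $\delta_0$, it sends the closed ball of radius $2(C\|A_\theta p\|+|z|)$ into itself. Brouwer's theorem gives a fixed point, at which $D(1)=z$. The bound on $|t|+d(\theta,\tilde\theta)$ follows from (B.2).

If $z=0$, the bid densities $g_j$ and $\tilde g_j$ have the same support. They are Lipschitz and bounded away from zero on it. Since $\tilde g_j(\tilde b_j)=1/\tilde q_j$ and $g_j(\tilde b_j)=1/q_j+O(|D_j|)$,

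$$
\int\frac{(\tilde g_j-g_j)^2}{g_j}\le C\|D_j'\|^2\le C\|A_\theta p\|^2.
$$

The Kullback–Leibler divergence between the two laws of the sample is therefore at most $CL\|A_\theta p\|^2$. Pinsker's inequality completes the proof. □
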